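# What Does Uniformity Cost In-Context? Attention Is an MLP of Size $N^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers and MLPs are both universal in-context, so we compare them by size. We prove that every softmax transformer on $N$ tokens is approximated, *uniformly over all bounded real contexts*, by an MLP whose size grows like $N^{3/2}$ up to logarithms, although attention has $N^2$ scores. For MLPs with bounded weights and activations, the exponent $3/2$ is **optimal** unless Orthogonal Vectors has truly subquadratic circuits. We also prove an **unconditional** and sharp separation. Transformers approximate Lipschitz pushforwards of contexts in $[0,1]^d$ with $O(\varepsilon^{-d/2})$ parameters, whereas the optimal size of a ReLU MLP is $N+\sqrt N\,\varepsilon^{-d/2}$, up to logarithms.

## 1 Introduction

Furuya, de Hoop and Peyré (2024) proved that transformers uniformly approximate every continuous function of a context and a query. Kratsios and Furuya (2025) asked whether this sets transformers apart from multilayer perceptrons (MLPs), and showed that MLPs are in-context universal too.

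Their MLP is factorially large in the number $N$ of tokens, and it may fail on a small *trifling region* of contexts. A transformer's parameter count does not depend on $N$, while an MLP needs size $N$ just to read its input. This leaves the quantitative question:

$$\textit{How large must an MLP be to match a transformer on every context?}\tag{Q}$$

Implementing attention score by score gives size about $N^2$, and the hardness results for attention suggest that this cannot be improved. Our main result (Theorem 1) shows that size $N^{3/2}$ suffices, up to logarithms. It also shows that, under a standard hypothesis, no MLP with moderately bounded weights and activations has a smaller exponent.

Our second result (Theorem 2) needs no hypothesis and allows arbitrary real weights. It determines the optimal size of a ReLU MLP on a class of Lipschitz in-context maps. That size exceeds the transformer's bound by a factor of at least $\sqrt N$, up to logarithms, at every small accuracy. The transformer therefore **does** have an approximation-theoretic advantage beyond the cost of reading the context.

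### 1.1 Secondary Contributions

The usual way to remove a trifling region multiplies the size of a network by at least its input dimension. Lemma 5 shows that this price can be *shared* among many evaluations of one function. The lemma uses no property of attention. It gives the $N^{3/2}$ bound for every pairwise kernel that has small Boolean formulas (Proposition 6).

### 1.2 Related Literature

**Approximation Guarantees.** Conversions from MLPs to transformers appear in Kratsios and Furuya (2025) and de Feo (2026). Siegel et al. (2026) give transformer rates for Hölder equivariant maps. In the direction studied here, the gate-by-gate compiler of Kratsios et al. (2026), applied to the usual formula for attention, gives size quadratic in $N$.

**Hardness of Attention.** Conditional quadratic lower bounds on running time are due to Keles et al. (2023) and Alman and Song (2023). See also Saha et al. (2026) and Haverbeck et al. (2026). We use the same type of reduction. Our upper bound is consistent with these results because the MLP relies on about $\sqrt N$ digits per neuron. It is an expressivity result and does not give a faster algorithm.

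**Sources of the Techniques.** Removing trifling regions with shifted grids is standard (Lu et al., 2021; Siegel, 2023). Packing by Chinese remaindering is used in cryptography (Smart and Vercauteren, 2014), and our block construction is close in spirit to the batch-evaluation protocol of Williams (2016). We unpack with a remainder tree (Borodin and Moenck, 1974) made of tent maps (Telgarsky, 2016). Lemma 5 is a continuous analogue of conflict resolution (Komlós and Greenberg, 1985) and of reassigning processors to unfinished tasks (Kanellakis and Shvartsman, 1992). The lower bounds use the Borsuk–Ulam method of DeVore et al. (1989) and the counting argument of Bartlett et al. (1998).

## 2 Preliminaries

### 2.1 Permutation-Invariant Contexts

A *permutation-invariant context* is a probability measure $\mu=\sum_{n=1}^N w_n\delta_{x_n}$ with distinct tokens $x_n$ and masses that are positive multiples of $1/C$. A network receives a query $x_0$ and the rows $(x_n,w_n)$ in any order. Our main upper bound holds on the whole box

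$$\mathcal D=[-1,1]^d\times\big([-1,1]^d\times[1/C,1]\big)^N .$$

All vector norms are sup norms unless indicated otherwise, and the Wasserstein distance $\mathcal W_1$ is built from this norm. Arrays with distinct tokens are dense and our networks are continuous, so distinctness plays no role in uniform estimates.

### 2.2 Deep Learning and Transformers

**The MLP Model.** An MLP is a *layered* network. Each neuron applies the identity, $\operatorname{ReLU}$, or $\operatorname{ReQU}=\operatorname{ReLU}^2$ to an affine function of the preceding layer. These are the three settings of the trainable activation used in the constructions of Kratsios and Furuya (2025). A *ReLU MLP* has no ReQU neurons.

The *size* of an MLP is its number of neurons plus its number of non-zero weights and biases. For $\Lambda\ge2$, the MLP is *$\Lambda$-bounded* if its weights, its biases, and its pre-activations on the input domain are at most $\Lambda$ in absolute value.

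Maxima, minima and $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$ are computed exactly by $O(1)$ ReLU neurons. Products are computed exactly by $O(1)$ ReQU neurons. A network of depth $J$ with skip connections becomes an MLP, at the cost of a factor $O(J)$ in size, when identity neurons are inserted.

**Transformers.** An attention head with queries, keys and values $y_j,k_i,v_i\in\mathbb R^r$ returns

$$o_j=\frac{\sum_{i=1}^N w_i\,e^{\lambda\langle y_j,k_i\rangle}v_i}{\sum_{i=1}^N w_i\,e^{\lambda\langle y_j,k_i\rangle}}.\tag{1}$$

A transformer of width $m$ keeps a state of dimension at most $m$ for each of $x_0,\dots,x_N$, and outputs the final states. Each of its $L$ layers is of one of two kinds.

- A *token-wise layer* applies one affine map to every state, followed by ReLU on some coordinates.
- An *attention layer* has any number of heads, with $\lambda=1$. The heads read their queries, keys and values from disjoint coordinate blocks, and overwrite the values with (1).

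A standard residual block consists of $O(1)$ such layers.

**Orthogonal Vectors.** The problem $\mathrm{OV}_{N,r}$ asks whether two lists of $N$ vectors in $\{0,1\}^r$ contain an orthogonal pair, one vector from each list. The *non-uniform OV hypothesis* says that, for $r=\lceil\log^2N\rceil$ and every $\delta>0$, this problem has no Boolean circuits of size $O(N^{2-\delta})$. It follows from the non-uniform Strong Exponential Time Hypothesis by sparsification and the reduction of Williams (2005).

## 3 Main Results

**Setting 1.** Let $0<\varepsilon<1$. Let $\mathcal T$ be a transformer with $L$ layers and width $m$, whose weights and biases are at most $B\ge1$ in absolute value. Put

$$b=\big\lceil L^2\log_2(2mB)+\log_2(2NC/\varepsilon)\big\rceil .$$

**Theorem 1 (Attention Is an MLP of Size $N^{3/2}$).**

**(i) Uniform Conversion.** In Setting 1, there is a $2^{O(b)}$-bounded MLP $\hat f$ of size $N^{3/2}(mb)^{O(1)}$ and depth $\sqrt N\,(mb)^{O(1)}$ such that

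$$\sup_{X\in\mathcal D}\|\hat f(X)-\mathcal T(X)\|\le\varepsilon .$$

**(ii) Optimality.** Let $N\ge2$. Consider the head (1) with $\lambda=\ln(9N)$, masses $1/N$, and tokens $(y_n,k_n,v_n)\in[-1,1]^{3r}$ for $n\le N$. If a $\Lambda$-bounded MLP of size $s$ approximates this head uniformly within $1/10$, then $\mathrm{OV}_{N-1,r}$ has Boolean circuits of size

$$\frac{s^2}{N}\,\log^{O(1)}(s\Lambda).$$

All implied constants are absolute.

For $r=\lceil\log^2N\rceil$, part (i) approximates this head with size $N^{3/2}\log^{O(1)}N$ and $\Lambda=N^{O(1)}$. Under the non-uniform OV hypothesis, part (ii) excludes size $O(N^{3/2-\delta})$ for every $\delta>0$, even when $\log\Lambda=N^{o(1)}$.

For the unconditional result, let $G:[0,1]^d\to[0,1]^d$ be $1$-Lipschitz. Consider the $1$-Lipschitz map

$$\mu=\frac1N\sum_n\delta_{x_n}\ \longmapsto\ G_\#\mu=\frac1N\sum_n\delta_{G(x_n)} .$$

A network *$\varepsilon$-approximates* it if, for all tokens in $[0,1]^d$, the empirical measure of its $N$ output vectors is within $\varepsilon$ of $G_\#\mu$ in $\mathcal W_1$. Let $s^\star(N,\varepsilon)$ be the least size at which ReLU MLPs, with arbitrary real weights, can do this for every such $G$.

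**Theorem 2 (A Sharp Unconditional Separation).** Fix $d$. For all $N\ge2$ and $0<\varepsilon\le1/32$,

$$\frac{N+\sqrt N\,\varepsilon^{-d/2}}{\sqrt{\log(N/\varepsilon)}}\ \lesssim\ s^\star(N,\varepsilon)\ \lesssim\ \big(N+\sqrt N\,\varepsilon^{-d/2}\big)\log^{O(1)}(N/\varepsilon).$$

Transformers with $O(\varepsilon^{-d/2})$ parameters $\varepsilon$-approximate these maps for all $N$ at once. The constants depend only on $d$.

At $\varepsilon=N^{-2/d}$, for example, both the context and the transformer have size $O(N)$. The best ReLU MLP has size $N^{3/2}$, up to logarithms.

## 4 Unpacking the Construction

### 4.1 Step 1 - A Block of Interactions at Linear Cost

**Definition 3 (Computable Kernel).** A kernel $\kappa:[0,1]^r\times[0,1]^r\to[0,1]$ is *$(\ell,F,\varepsilon)$-computable* if there are NAND formulas $f_0,\dots,f_\ell$, each with at most $F$ leaves, with the following property. The formulas read the binary digits of a point $(\hat y,\hat z)$ of the grid $\{0,2^{-\ell},\dots,1\}^{2r}$, and

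$$\Big|2^{-\ell}\sum_{l=0}^\ell2^lf_l(\hat y,\hat z)-\kappa(y,z)\Big|\le\varepsilon\quad\text{whenever}\quad\|(y,z)-(\hat y,\hat z)\|\le2^{-\ell}.$$

Fix a shift $\theta\in[0,1)$ and a margin $0<\eta\le1/4$. A number $x$ is *$(\theta,\eta)$-safe* if $\operatorname{dist}(2^\ell x+\theta,\mathbb Z)\ge\eta$. A vector is safe if all its coordinates are. The unsafe vectors form the trifling region.

**Lemma 4 (One Block).** Let $\kappa$ be $(\ell,F,\varepsilon)$-computable, let $g$ be a power of two, and suppose $\ell\ge\log_2(2g)$. Define

$$\varphi(y_1,\dots,y_g,z_1,\dots,z_g)=\Big(\frac1g\sum_{i=1}^g\kappa(y_j,z_i)\Big)_{j\le g}.$$

For every $\theta,\eta$ there is a $2^{O(\ell)}/\eta$-bounded MLP of size $g\,(r\ell F)^{O(1)}$, with outputs in $[0,1]$, which is within $\varepsilon$ of $\varphi$ at every safe input. Its depth does not depend on $\theta$ or $\eta$.

See Appendix A.1 for the proof. The $g$ queries are stored as the residues of a few long integers, so one pass over the keys serves all of them.

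*Remark (Trifling Regions Hide the Advantage).* Take the head in Theorem 1(ii) with $r=\lceil\log^2N\rceil$, and any probability measure on its inputs. With a single block, Lemma 4 approximates it within $1/N$, outside a set of probability $1/N$, using size $N\log^{O(1)}N$. See the end of Appendix A.3. The lower bound in Theorem 1(ii) thus depends on asking for accuracy on *every* context.

### 4.2 Step 2 - Removing Many Trifling Regions at Once

Suppose we run copies of a block with well-separated shifts. Each input coordinate spoils at most one copy. Giving each of $(N/g)^2$ blocks about $g$ copies is therefore safe, but it costs $(N/g)^2\cdot g\cdot g=N^2$.

The blocks share their inputs, however, so only about $N$ copies can be spoiled *in total*. We give each block a few copies, and then assign more to the blocks that were unlucky. The difficulty is to make this assignment continuously.

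**Lemma 5 (Amortized Removal of Trifling Regions).** Let $M$ be a power of two, let $u\le n$, and suppose $\ell\ge\log_2(2Mn)$. Let $\varphi:[0,1]^u\to[0,1]^{u'}$. Suppose that for every $\theta,\eta$ there is a $2^{O(\ell)}/\eta$-bounded MLP of size at most $S$ and depth $J$, with outputs in $[0,1]$, which is within $\varepsilon$ of $\varphi$ at every safe input.

For $\tau=1,\dots,M$, let $x_\tau$ be a fixed selection of $u$ coordinates of $x\in[0,1]^n$. Then some $2^{O(\ell)}$-bounded MLP of size

$$(M+n)\,S\,\ell^{O(1)}$$

and depth $J+\ell^{O(1)}$ approximates all the values $\varphi(x_\tau)$ within $\varepsilon$, for **every** $x\in[0,1]^n$.

See Appendix A.2 for the proof. Treating the $M$ evaluations separately would cost about $MuS$.

### 4.3 Step 3 - Choosing the Block Size

The cost is now about $((N/g)^2+N)\,g$, which is smallest at $g=\sqrt N$.

**Proposition 6 (Uniform Kernel Sums).** Let $N$ be a power of four, and let $\kappa$ be $(\ell,F,\varepsilon)$-computable with $\ell\ge\log_2(4rN^2)$. Some $2^{O(\ell)}$-bounded MLP of size $N^{3/2}(r\ell F)^{O(1)}$ and depth $\sqrt N(r\ell F)^{O(1)}$ approximates

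$$\Big(\frac1N\sum_{i=1}^N\kappa(y_j,z_i)\Big)_{j\le N}$$

within $\varepsilon$, uniformly on $[0,1]^{2rN}$.

*Proof.* Split the queries and the keys into groups of size $g=\sqrt N$. There are $M=N$ pairs of groups and $n=2rN$ input coordinates. Apply Lemma 5 to the networks of Lemma 4. Then average over the key groups, which takes $N^{3/2}$ further weights. ∎

### 4.4 Step 4 - Proofs of the Main Results

The numerator and denominator of (1) are kernel sums. Appendix A.3 normalizes them by a continuous bisection and deduces Theorem 1(i).

Both lower bounds start from the fact that a uniform approximator has no narrow layer.

**Lemma 7 (No Bottlenecks).** Let $h:[-1,1]^N\to\mathbb R^k$ be continuous, with $k\le N/2$. Then $h(u)=h(-u)$ for some $u$ with at least $N/2$ coordinates equal to $\pm1$.

For our targets this forces more than $N/2$ neurons in every layer, so an MLP of size $s$ has depth at most $2s/N$. Each parameter then contributes only about $s/N$ useful bits, for a total of about $s^2/N$. Appendices B and C make this precise and complete both theorems.

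## 5 Conclusion

Uniform in-context approximation separates transformers from MLPs, but an MLP need not pay for all $N^2$ attention scores. For bounded MLPs the exponent is $3/2$, under the non-uniform OV hypothesis. For Lipschitz pushforwards, the $\sqrt N$ overhead of ReLU MLPs is unconditional and sharp.

The upper bounds also hold for networks with skip connections. The lower bounds use the layered model and the activations specified in Section 2.2. Whether they survive free skip connections or arbitrary real activation exponents remains open.

## Appendix A. Proof of the Upper Bound

Let $\psi(t)=\operatorname{dist}(t,2\mathbb Z)$. Since $\psi(t)\equiv\pm t\pmod 2$,

$$\psi(k\,\psi(t))=\psi(kt)\qquad\text{for }k\in\mathbb Z.\tag{2}$$

Suppose $0\le a\le2^K$ and $|t|\le1$. By (2), $\psi(at)$ is obtained from $a2^{-K}|t|$ by $K$ applications of the tent map $x\mapsto1-|1-2x|$. Hence $t\mapsto\psi(at)$ is an $O(1)$-bounded ReLU MLP of constant width and depth $O(K)$.

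### A.1 Proof of Lemma 4

**Step 1 - Digits.** For each input coordinate $x$, start with $\xi=2^\ell x+\theta$. For $l=\ell,\dots,0$, compute the digit $\operatorname{clip}((\xi-2^l)/\eta)$ and subtract $2^l$ times this digit from $\xi$.

If $x$ is safe, these are exactly the binary digits of $\lfloor2^\ell x+\theta\rfloor$. They describe a grid point $\hat x$ with $|\hat x-x|\le2^{-\ell}$. For every $x$, safe or not, they lie in $[0,1]$. This stage has size $O(gr\ell^2)$.

**Step 2 - Packing.** Let $p_1,\dots,p_g$ be the first $g$ primes above $g2^{\ell+2}$. By Chebyshev's estimates they have $O(\ell)$ bits. Put $Q=\prod_jp_j$. Choose integers $0\le E_j<Q$ such that $E_j\equiv1\pmod{p_j}$ and $E_j\equiv0$ modulo the other primes.

Write $\beta_{j,c}$ for the $c$-th of the $r(\ell+1)$ digits of query $j$, and define

$$Y_c=\sum_jE_j\beta_{j,c}.$$

We always have $0\le Y_c\le U:=gQ$. At safe inputs, $Y_c$ is an integer congruent to $\beta_{j,c}$ modulo $p_j$.

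**Step 3 - One Pass over the Keys.** Read each NAND gate as the integer polynomial $1-x_1x_2$, and set

$$Z=\sum_{i=1}^g\sum_{l=0}^\ell2^lf_l(Y,\hat z_i),\qquad Z_j=\sum_{i=1}^g\sum_{l=0}^\ell2^lf_l(\hat y_j,\hat z_i).$$

At safe inputs, $Z\equiv Z_j\pmod{p_j}$ and $0\le2Z_j<p_j$.

To keep the network bounded, a subformula with $k$ leaves stores its value divided by $(2U)^k$. Leaves then store numbers in $[0,1/2]$, which are obtained from the digits with weights at most $1$. A gate stores $(2U)^{-k}$ minus the product of its children's stored values. By induction, all stored values lie in $[-1/2,1/2]$ at every input.

Choose $K=O(Fg\ell)$ with $2^K\ge g2^{\ell+1}(2U)^F$. One linear layer with weights at most $1$ now gives $2^{-K}Z\in[-1,1]$. Steps 2 and 3 have size $O(gr\ell+g\ell F^2)$. Only this one number is passed on.

**Step 4 - Unpacking.** Take a complete binary tree with leaves $1,\dots,g$. For a node $I$, let $Q_I$ be the product of the primes below it. At the root, compute $\psi(2Z/Q)$ from $2^{-K}Z$ in $O(K)$ layers. For a child $I'$ of $I$, identity (2) gives

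$$\psi(2Z/Q_{I'})=\psi\big((Q_I/Q_{I'})\,\psi(2Z/Q_I)\big).$$

This takes $O(|I|\ell)$ layers of constant width. Running each level of the tree in parallel costs $O(g\ell)$ per level.

At a safe input, leaf $j$ holds $\psi(2Z/p_j)=2Z_j/p_j$. Multiply by $p_j/(g2^{\ell+1})$ and clip. By Definition 3, the result is within $\varepsilon$ of $\varphi_j$. ∎

### A.2 Proof of Lemma 5

We call $\tau=1,\dots,M$ the *tasks*. There are $R=\log_2M+1$ rounds, indexed by $t=0,\dots,R-1$. Put $k_t=M2^{-t}$ and $\Delta=\log_2M+2$.

**Step 1 - Slots.** Round $t$ has $\Delta$ pools of $2^{16}k_t$ *slots*. Each task is wired to one slot in every pool, and we write $\tau\sim a$ if $\tau$ is wired to slot $a$. Within a set $\Sigma$ of tasks, a slot is *private* to $\tau$ if $\tau$ is the only member of $\Sigma$ wired to it. We choose the wiring so that:

$$\text{if }|\Sigma|\le k_t,\text{ then at most }k_t/4\text{ members of }\Sigma\text{ have no private slot.}\tag{3}$$

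To see that this is possible, choose all wires uniformly and independently. Fix $\Sigma$ of size $1\le k\le k_t$ and reveal its $\Delta k$ wires one at a time. Each hits an already used slot with conditional probability at most $2^{-16}$. The probability of at least $\Delta k/8$ such repeats is therefore at most

$$2^{\Delta k}\,2^{-2\Delta k}=(4M)^{-k}.$$

Summing over all $\Sigma$ gives less than $1$. So some wiring has fewer than $\Delta k/8$ repeats for every $\Sigma$. In that wiring, fewer than $\Delta k/4$ wires of $\Sigma$ end in shared slots. A task without a private slot accounts for $\Delta$ of these, which proves (3).

**Step 2 - Machines and Alarms.** Give each slot of round $t$ its own $\lceil4n/k_t\rceil$ *machines*. The total number of machines is $P=O((M+n)R\Delta)$. Machine $c\in\{0,\dots,P-1\}$ runs the given network $\Phi_c$ with shift $\theta_c=c/P$ and margin $\eta=1/(4P)$. Its *alarm* is

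$$\alpha_c(x)=\operatorname{clip}\big(2-\operatorname{dist}(2^\ell x+\theta_c,\mathbb Z)/\eta\big).\tag{4}$$

For a vector, take the maximum over its coordinates. Alarms are computed through $\psi$, and they have two properties.

- If $\alpha_c(z)<1$, then $z$ is safe for machine $c$.
- A real number gives a positive alarm at no more than one machine. Indeed, a positive alarm requires distance less than $1/(2P)$, and the shifts are at least $1/P$ apart modulo $1$.

**Step 3 - Continuous Assignment.** Each task has a priority $\chi^t_\tau\in[0,1]$, starting from $\chi^0_\tau=1$. For the slots $a$ of round $t$ and the tasks $\tau\sim a$, compute

$$\begin{aligned}
z_a&=\max_{\tau'\sim a}\ \min\{x_{\tau'},\ \operatorname{clip}(4\chi^t_{\tau'}-1)\},\\
e_a&=\min_{c\text{ a machine of }a}\alpha_c(z_a),\\
f_{\tau,a}&=\operatorname{clip}\Big(e_a+4\sum_{\tau'\sim a,\ \tau'\ne\tau}\chi^t_{\tau'}\Big),\\
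\chi^{t+1}_\tau&=\min\Big\{\operatorname{clip}(2\chi^t_\tau-1),\ \min_{a\sim\tau}f_{\tau,a}\Big\}.
\end{aligned}$$

The first line is taken coordinatewise, with an empty maximum equal to $0$. These definitions give

$$\chi^t_\tau>\tfrac12\ \text{ and }\ f_{\tau,a}<1\quad\Longrightarrow\quad z_a=x_\tau\ \text{ and }\ e_a\le f_{\tau,a}.\tag{5}$$

Indeed, $\tau$ contributes $x_\tau$ to $z_a$, while every other task wired to $a$ has priority below $1/4$ and contributes $0$.

We claim that $\Sigma_t=\{\tau:\chi^t_\tau>0\}$ has at most $k_t$ elements. This holds for $t=0$. Assume it for $t$, and note that $\Sigma_{t+1}\subseteq\Sigma_t$. By (3), at most $k_t/4$ members of $\Sigma_t$ lack a private slot.

Now suppose $\tau\in\Sigma_{t+1}$ has a private slot $a$ within $\Sigma_t$. Then $\chi^t_\tau>1/2$, so $z_a=x_\tau$ and $e_a=f_{\tau,a}>0$. Every machine of $a$ is therefore alarmed by one of the $n$ *original* coordinates of $x$. Each coordinate alarms at most one machine, and different tasks have different private slots. So there are at most $n/\lceil4n/k_t\rceil\le k_t/4$ such tasks.

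Thus $|\Sigma_{t+1}|\le k_t/2$, which proves the claim. Since $k_R=1/2$, we conclude that $\chi^R_\tau=0$ for every $\tau$.

**Step 4 - Reading the Answers.** For a slot $a\sim\tau$ of round $t$, define

$$\gamma_{\tau,a}=\min\{\operatorname{clip}(2\chi^t_\tau-1),\ 1-f_{\tau,a}\},$$

$$A_a=\max_{c\text{ a machine of }a}\min\{\Phi_c(z_a),\ 2^R(1-\alpha_c(z_a))\}.$$

The output for $\tau$ is the coordinatewise maximum of $\min\{A_a,2^R\gamma_{\tau,a}\}$ over all rounds and all $a\sim\tau$.

*The output is at most $\varphi(x_\tau)+\varepsilon$.* A machine with alarm $1$ contributes $0$ to $A_a$, and every other machine has a safe input. Hence $A_a\le\varphi(z_a)+\varepsilon$. If $\gamma_{\tau,a}>0$, then $z_a=x_\tau$ by (5). If $\gamma_{\tau,a}=0$, the slot contributes $0$.

*The output is at least $\varphi(x_\tau)-\varepsilon$.* Let $t$ be the first round with $1-\chi^{t+1}_\tau\ge2^{t-R}$. It exists because $\chi^R_\tau=0$. By minimality, or because $\chi^0_\tau=1$, we have $1-\chi^t_\tau<2^{t-1-R}$. Therefore

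$$1-\operatorname{clip}(2\chi^t_\tau-1)<2^{t-R}\le\tfrac12 .$$

The minimum defining $\chi^{t+1}_\tau$ must then be attained at a slot $a$ with $1-f_{\tau,a}\ge2^{-R}$. For this slot, $2^R\gamma_{\tau,a}\ge1$. By (5), $z_a=x_\tau$ and some machine $c$ of $a$ has $2^R(1-\alpha_c(z_a))\ge1$. The output is thus at least $\Phi_c(x_\tau)\ge\varphi(x_\tau)-\varepsilon$.

**Step 5 - Size.** The assignment never uses a machine's output. So we compute all rounds of Step 3 first, run all machines once in parallel, and then read the answers.

There are $MR\Delta$ wires and $P$ machines. The sum of priorities at a slot is computed once, and each task subtracts its own term. The first and last stages therefore have depth $\ell^{O(1)}$ and size $(M+n)(u+u')\ell^{O(1)}$, including identity neurons. Note that $u+u'\le S$.

The middle stage runs $P$ machines and carries the $P+MR\Delta$ scalars $\alpha_c(z_a)$ and $\gamma_{\tau,a}$ through $J\le S$ layers. This gives the stated size. Finally, $1/\eta$, $2^R$ and all sums above are $2^{O(\ell)}$, which gives boundedness. ∎

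### A.3 Proof of Theorem 1(i)

We first approximate one head to accuracy $2^{-O(b)}$, for inputs in $[-1,1]^r$, $r\le m$, and $1\le\lambda\le2^{O(b)}$. Put $s_{ji}=\lambda\langle y_j,k_i\rangle$ and $\Theta=\lambda r$.

**Step 1 - The Kernel.** For $|t|\le\Theta+1$ and $u\in[0,1]$, consider

$$\kappa\big((y,t),(k,u)\big)=u\,\exp\big(\min\{0,\lambda\langle y,k\rangle-t\}\big),$$

with its arguments affinely rescaled to $[0,1]$. It is $2^{O(b)}$-Lipschitz.

At a grid point, after the constants are rounded, the exponent is minus a binary number with $O(\ell)$ digits. Its exponential is a product of $O(\ell)$ constants in $[0,1]$, selected by those digits. Rounding each constant to $\ell$ bits changes the product by $O(\ell2^{-\ell})$.

Iterated addition and iterated multiplication have bounded fan-in Boolean circuits of logarithmic depth (Beame et al., 1986), and hence formulas of polynomial size. We use a constant number of such stages. So for every constant $c$, the kernel is $(\ell,F,2^{-cb})$-computable for a sufficiently large $\ell=O(b)$, with $F=(mb)^{O(1)}$.

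Pad the queries and keys to a common power of four, giving the added keys $u=0$. Proposition 6 then approximates all the sums

$$S_j=\sum_iu_i\exp(\min\{0,s_{ji}-t_j\})\tag{6}$$

uniformly, to any prescribed accuracy $2^{-O(b)}$, with size $N^{3/2}(mb)^{O(1)}$.

**Step 2 - Locating the Largest Score.** Let $s_j^*=\max_is_{ji}$ and $I_j=[s_j^*,s_j^*+\ln(8N)]$. Take all $u_i=1$, and let $\hat S_j$ approximate (6) within $1/8$. If $t_j$ lies below $I_j$, then $\hat S_j\ge7/8$. If it lies above $I_j$, then $\hat S_j\le1/4$.

Start from $t_j=0$ and $D=\Theta$, and repeat

$$t_j\leftarrow t_j+\frac D2\max\{-1,\min\{1,4\hat S_j-2\}\},\qquad D\leftarrow D/2.$$

A point outside $I_j$ takes a full step towards $I_j$, and a point inside moves by at most one step. The inequality $\operatorname{dist}(t_j,I_j)\le D$ is therefore preserved, and $|t_j|\le\Theta$ throughout. After $O(b)$ repetitions, $D\le1$. Adding $1$ to $t_j$ gives

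$$s_j^*\le t_j\le s_j^*+\ln(8N)+2.$$

**Step 3 - Dividing.** The truncation in (6) is now inactive. With $u_i=w_i$, the number $S_j/N$ lies in $[1/(60N^2C),1]$. With $u_i=w_i(1+v_{i,c})/2$, it equals that same number times $(1+o_{j,c})/2$. We divide using

$$\prod_{l<\nu}\big(1+(1-x)^{2^l}\big)=\frac{1-(1-x)^{2^\nu}}{x}.$$

With $\nu=O(b)$ and sufficiently accurate sums, this gives $o_j$ to any prescribed accuracy $2^{-O(b)}$. All values stay below $2^{O(b)}$.

**Step 4 - Composing Layers.** The exact states of $\mathcal T$ have norm at most $(2mB)^L$. Put $\rho=(2mB)^L+1$.

On states of norm at most $\rho$, every layer is $\Gamma$-Lipschitz with $\Gamma=5mB\rho^2$. For attention, a perturbation of size $e$ changes the scores by at most $2m\rho e$. It therefore changes the normalized attention weights by at most $4m\rho e$ in $\ell^1$, and the output by at most $e+4m\rho^2e$.

Implement the token-wise layers exactly, each with size $O(Nm^2)$. Implement each head by Steps 1–3, applied to the states divided by $\rho$, with $\lambda=\rho^2$. Choose the accuracy so that the error after rescaling is at most $\varepsilon(2\Gamma)^{-L}=2^{-O(b)}$.

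By induction, the error after $l$ layers is at most $\varepsilon(2\Gamma)^{l-L}\le1$. The approximate states thus stay within norm $\rho$, and the final error is at most $\varepsilon$.

We used Proposition 6 a total of $(mb)^{O(1)}$ times, so the depth is $\sqrt N(mb)^{O(1)}$. Carrying the $O(Nm)$ states, masses and intermediate results through this depth costs $N^{3/2}(mb)^{O(1)}$. ∎

**Proof of the Remark in Section 4.1.** Here $\Theta=O(\log^3N)$. Fix $t_j=\Theta$ and omit Step 2. The normalized denominator is at least $e^{-2\Theta}/N$, so $\ell=O(\log^3N)$ suffices.

Compute the $r+1$ sums of Step 3 in parallel, each by one block from Lemma 4, with a common shift. No other values need to be carried. A uniformly random shift makes a given coordinate unsafe with probability $2\eta$. For a suitable $\eta=N^{-O(1)}$, a union bound and Fubini's theorem give a fixed shift whose trifling region has probability at most $1/N$. ∎

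## Appendix B. Proof of Optimality

### B.1 Proof of Lemma 7

Identify the sphere $S^k$ with the polynomials $\pi$ of degree at most $k$ whose coefficient vector has Euclidean norm $1$. Each vanishes at no more than $k$ of the points $1,\dots,N$. By compactness, the $(k+1)$-th smallest of the numbers $|\pi(n)|$ is at least some $\gamma>0$, for all $\pi$.

Put $u_n(\pi)=\max\{-1,\min\{1,\pi(n)/\gamma\}\}$. This map is continuous and odd, and at least $N-k$ of its coordinates are $\pm1$. Apply the Borsuk–Ulam theorem to $\pi\mapsto h(u(\pi))$. ∎

### B.2 Proof of Theorem 1(ii)

We use only the first coordinate of the values and outputs.

**Step 1 - Depth.** Set $(k_1,v_1)=(e_1,1)$ and $(k_2,v_2)=(-e_1,-1)$, and set all other keys and values to zero. Let $y_j=u_je_1$. Then

$$o_j=\frac{e^{\lambda u_j}-e^{-\lambda u_j}}{e^{\lambda u_j}+e^{-\lambda u_j}+N-2}.$$

This is odd in $u_j$ and at least $4/5$ at $u_j=1$. Suppose some layer had at most $N/2$ neurons. Lemma 7 would give two inputs with the same MLP output whose true outputs differ by at least $8/5$. This is impossible, so the depth satisfies $J\le2s/N$.

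**Step 2 - Precision.** Round all weights, biases and neuron values to $p$ fractional bits. Each activation is $2(\Lambda+1)$-Lipschitz on $[-\Lambda-1,\Lambda+1]$. An error $e$ in one layer therefore becomes at most $(s\Lambda)^{O(1)}(e+2^{-p})$ in the next, as long as this bound is at most $1$.

Hence some $p=O(J\log(s\Lambda))$ keeps the output error below $1/20$. There are $O(s)$ operations on $O(p)$-bit numbers, and each needs $O(p\log^2p)$ Boolean gates (Schönhage and Strassen, 1971). The resulting circuit has size $(s^2/N)\log^{O(1)}(s\Lambda)$.

**Step 3 - Reduction.** Given vectors $a_j,a_i'\in\{0,1\}^r$ for $i,j<N$, set $y_j=a_j$, $k_i=-a_i'$ and $v_i=1$. Let token $N$ be zero. Then

$$o_j=\frac{E_j}{1+E_j},\qquad E_j=\sum_{i<N}(9N)^{-\langle a_j,a_i'\rangle}.$$

If $a_j$ has an orthogonal partner, then $o_j\ge1/2$. Otherwise $E_j\le1/9$ and $o_j\le1/10$. The circuit computes $o_j$ within $3/20$, so comparing its outputs with $3/10$ decides the instance. ∎

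## Appendix C. Proof of Theorem 2

Yarotsky (2018) proved that every $1$-Lipschitz function on $[0,1]^d$ is uniformly $\varepsilon$-approximated by a ReLU network of width $O(d)$ with $O_d(\varepsilon^{-d/2})$ parameters. Applying such networks token-wise, one for each coordinate of $G$, gives the transformer bound.

### C.1 The Lower Bound

An MLP with $Nd$ outputs has size $s\ge N$. This proves the bound when $N>\lfloor1/(88\varepsilon)\rfloor^d$, because then $\varepsilon^{-d}\lesssim N$. Assume from now on that $N\le\lfloor1/(88\varepsilon)\rfloor^d$.

Let $c_1,\dots,c_T$ be the centres of a partition of $[0,1]^d$ into $T=\lfloor1/(16\varepsilon)\rfloor^d$ equal cubes. For $\sigma\in\{0,1\}^T$, put

$$G_\sigma(x)=\frac x2+e_1\sum_{t=1}^T\sigma_t\operatorname{ReLU}\big(4\varepsilon-\tfrac12\|x-c_t\|\big).$$

The bumps are positive on disjoint sets. So $G_\sigma$ is $1$-Lipschitz, takes values in $[0,1]^d$, and is within $4\varepsilon$ of $x/2$. Suppose that the pushforward by every $G_\sigma$ is $\varepsilon$-approximated by a ReLU MLP of size at most $s$.

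**Step 1 - Depth.** Put $\rho=22\varepsilon$. Let $a_1,\dots,a_N$ be the centres of cubes of side $4\rho$ in $[0,1]^d$ with disjoint interiors. For $u\in[-1,1]^N$, let $\mu_u$ have tokens $a_n+\rho u_ne_1$.

A token with $|u_n|=1$ is at distance at least $2\rho$ from the support of $\mu_{-u}$. If at least half the coordinates of $u$ are $\pm1$, it follows that $\mathcal W_1(\mu_u,\mu_{-u})\ge\rho$. The two pushforwards are then at distance at least $\rho/2-8\varepsilon>2\varepsilon$. By Lemma 7, every layer has more than $N/2$ neurons, so the depth is at most $J=\lfloor 2s/N\rfloor$.

**Step 2 - Counting.** Feed in the context whose tokens all equal $c_t$. The mean first coordinate of the output vectors is within $\varepsilon$ of $c_{t,1}/2+4\varepsilon\sigma_t$. Comparing it with $c_{t,1}/2+2\varepsilon$ reveals $\sigma_t$.

There are $2^{O(s\log s)}$ architectures of size at most $s$. Fix one, and regard its parameters as variables. By Warren (1968), $k$ polynomials of degree at most $D$ in $s$ variables have at most $(O(kD))^s$ sign patterns.

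Once the signs in the earlier layers are fixed at the $T$ test contexts, the next layer has at most $sT$ pre-activations on these contexts. Each is a polynomial of degree at most $J$ in the parameters. Apply Warren's bound to each layer and to the final comparisons. This gives

$$2^T\le2^{O(s\log s)}\,\big(O(sTJ)\big)^{s(J+1)}.$$

Hence $T\lesssim(s^2/N)\log(sT)$. If $s\le NT$, the logarithm is $O(\log(N/\varepsilon))$, and the claimed bound follows. If $s>NT$, it holds trivially. ∎

### C.2 The Upper Bound

We need many tokens to read one table, in such a way that a token with an invalid address does not disturb the others.

**Lemma 8 (Simultaneous Table Lookup).** Let $\omega_0,\dots,\omega_{H-1}\in[0,1]$. There is a ReLU MLP $\mathbb R^N\to\mathbb R^N$ of size $(N+H)\log^{O(1)}(N+H)$ and depth $\log^{O(1)}(N+H)$ with the following property. Whenever its $n$-th input is an integer $a\in\{0,\dots,H-1\}$, its $n$-th output is $\omega_a$, regardless of the other inputs.

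*Proof.* For a list $t_1,\dots,t_k$, put $\Gamma(t)=\sum_i\operatorname{ReLU}(t-t_i)$. We first compute all the values $\Gamma(t_i)$.

Sort the list with the network of Batcher (1968), which has $O(\log^2k)$ layers of min/max comparators. At sorted position $p$ we have

$$\Gamma(t_{(p)})=p\,t_{(p)}-\sum_{i\le p}t_{(i)}.$$

These prefix sums take $O(\log k)$ layers of size $O(k)$.

Now traverse the comparators backwards. Consider one with inputs $t,t'$ and outputs $t_-\le t_+$. Since $\Gamma$ is non-decreasing and $k$-Lipschitz,

$$\Gamma(t)=\Gamma(t_-)+\min\{\Gamma(t_+)-\Gamma(t_-),\ k\operatorname{ReLU}(t-t')\},$$

and symmetrically for $t'$. This returns the values to their original order, exactly.

Apply this procedure to the $2N$ numbers $a_n$ and $a_n+1$, where $a_n$ is the $n$-th input. Apply it again with the constants $i+\omega_i$ appended to the list. Subtracting the results evaluates

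$$\Omega(t)=\sum_{i<H}\operatorname{ReLU}(t-i-\omega_i)$$

at all $2N$ points. For an integer $0\le a<H$, we have $\omega_a=a+1-\Omega(a+1)+\Omega(a)$. ∎

Let $\ell=\lceil\log_2(2/\varepsilon)\rceil$. Digitize every token as in Step 1 of Appendix A.1, once for each of the $d+1$ shifts $c/(d+1)$, with margin $1/(4d+4)$. Compute the corresponding alarms (4). A token has $d$ coordinates, so at least one of its alarms is zero.

The digits of a token address a table with $T=2^{d(\ell+1)}=O(\varepsilon^{-d})$ entries. Round $G$ at the grid points to multiples of $2^{-\ell}$. This gives $d(\ell+1)$ tables of $T$ bits each, where unused entries are set to zero.

Let $h\le T$ be a power of two comparable to $\max\{1,\sqrt{T/N}\}$. Split each table into $H=T/h$ rows of $h$ bits $\beta_{a,i}$, and store row $a$ as

$$\omega_a=\sum_{i<h}2\beta_{a,i}\,3^{-i-1}.$$

The row number $a$ and the position $i$ are linear functions of the token's digits. For each shift and each table, Lemma 8 delivers $\omega_a$ to every safe token.

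Starting from $u_0=\omega_a$, iterate $u_{j+1}=\psi(3u_j)$. On $[0,1]$ this is a ReLU network of constant size, and it removes one ternary digit. Hence $\operatorname{clip}(3u_j-1)=\beta_{a,j}$. A running sum then computes

$$\beta_{a,i}=\sum_{j<h}\min\big\{\operatorname{clip}(3u_j-1),\ \operatorname{ReLU}(1-|i-j|)\big\}$$

with constant width and depth $O(h)$.

Assemble these bits and clip. For each shift $c$, this gives a vector $A_c\in[0,1]^d$ that is within $2\cdot2^{-\ell}\le\varepsilon$ of $G(x)$ whenever $\alpha_c(x)<1$. Output

$$\max_c\ \min\{A_c,\ 1-\alpha_c(x)\}.$$

Every term is at most $G(x)+\varepsilon$, and the term with zero alarm is at least $G(x)-\varepsilon$. Each output token is therefore within $\varepsilon$ of its target, and so is the output measure in $\mathcal W_1$.

Including the identity neurons that carry the addresses and alarms, the size is

$$O(Nh+H)\log^{O(1)}(N/\varepsilon)\ \lesssim\ \big(N+\sqrt N\,\varepsilon^{-d/2}\big)\log^{O(1)}(N/\varepsilon).\qquad∎$$
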